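# Sharp Error and Compute Laws for an Analytical Model of Multistage Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can finetuning come to the limit set by a pretrained representation, and at what cost? We study this question in the model of Patel, Lee, Confavreux and Saxe (2026). A perceptron on frozen principal components of two-level Gaussian data is trained by supervised finetuning (SFT) with label noise $\epsilon<1/2$, and by reinforcement learning (RL) that rewards fully correct episodes. Those authors derived the $\alpha^{-1/2}$ decay of the Bayes error in the pretraining sample ratio $\alpha$, and observed the same exponent numerically after finetuning. We analyze the untruncated dynamics, taking the dimension to infinity first and optimizing over learning-rate schedules. As $\alpha\to\infty$, RL alone and noisy SFT alone exceed the Bayes error by order $\alpha^{-3/2}$, while the two in sequence exceed it by order $\alpha^{-7/2}$. We find the leading constant in each case. Interleaving the two rules converges to the Bayes error at every $\alpha$ allowed by the model. If the reward forgives $k\ge1$ mistakes, RL alone has error of order $\alpha^{-1/(k+1)}$. Finally, we determine the optimal error and allocation for large compute budgets under the model's cost assumptions. With noisy labels, the optimal RL share of finetuning tends to zero for $\epsilon<1/4$ and to one for $\epsilon>1/4$.

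## 1 Introduction

A training pipeline can lose accuracy in three ways. Pretraining may discard information, the finetuning rule may favour the wrong classifier, and the budget may run out before sampling noise has averaged away. Comparing pipelines requires control of all three losses.

Patel et al. [1] introduced a tractable model in which all three occur. Their central formula concerns the first. The Bayes error of the pretrained representation is

$$
e_B(\alpha)=\frac{\sqrt A}{\pi}\,\alpha^{-1/2}+O(\alpha^{-1}),\qquad A=\frac{(1-\rho)\Delta^2}{(1-\Delta)^2}, \tag{1}
$$

where $\rho$ is the signal fraction and $\Delta$ is the noise variance. This bounds the error of finetuning from below. They also compute the stationary error of unconstrained SFT at a constant rate, which is asymptotic to $\sqrt2\,e_B$ for clean labels and stays bounded away from zero for noisy labels. Their findings on the RL exponent, warm starts and compute allocation are numerical, and use an approximate closure of the dynamics.

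**Contributions.** We replace the one-sided bound (1) by matching upper and lower bounds for the finetuning algorithms. All results concern the model of [1] in the high-dimensional limit, at fixed episode length $T\ge2$.

- We find the next term of (1) and the leading large-$\alpha$ excess error of optimally scheduled SFT, RL and, for noisy labels, both two-stage pipelines. Each attains the Bayes constant as well as the exponent. With noisy labels, a second stage reduces the excess by a factor of order $\alpha^2$ (Theorem 1).
- At every $\alpha>\rho$, we prove that unconstrained constant-rate RL converges to an explicit error that does not depend on the warm start. We also give an interleaving of SFT and RL that converges to $e_B$ (Theorem 2).
- We show that RL alone loses the Bayes exponent once the reward forgives two or more mistakes (Theorem 3).
- We determine the optimal learning curve up to a factor $1+O(1/\alpha)$, uniformly in the finetuning duration. This gives the optimal allocation at large budgets (Theorem 4 and Corollary 1).

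## 2 Related Work

**Dynamics with structured data.** The RL rule comes from the RL perceptron [2], which was analyzed for isotropic inputs. Schmid and Murray [3] compare supervised and reinforcement learning in a different perceptron model. The order-parameter method [4] has been extended to general covariances through spectral order parameters [5], resolvents [6] and infinite moment systems [7]. Our Proposition 1 is a result of this standard kind. We prove it because our updates are discontinuous and may be chosen adaptively.

**Optimal schedules and allocation.** Maximizing instantaneous progress is a classical way to tune online perceptrons [8, 9], and the matched rate in Appendix C adapts this idea. Globally optimal schedules are studied by control theory in [10, 11]. Buna et al. [12] locate the optimal pretraining–finetuning split for ridge regression. Adaptive mixing of SFT and RL is used for language models [13]. These works do not treat the errors of the pipeline in [1].

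**Principal components as features.** Exact risks of regression on sample principal components appear in [14, 15]. Our random-matrix inputs are standard. In particular, the mean subspace overlap recomputed in Appendix A goes back to Mestre [16].

## 3 Setup

We fix $0<\rho,\Delta<1$, an integer $T\ge2$ and $0\le\epsilon<1/2$, and write $\beta=1-2\epsilon$. Constants in large-$\alpha$ estimates may depend on these parameters, but never on the schedule.

### Pretraining

Let $\mathbf M_s$ be an orthogonal projector of rank $r$ on $\mathbb R^D$. Put $\mathbf M_n=\mathbf I-\mathbf M_s$ and $\boldsymbol\Sigma=\mathbf M_s+\Delta\mathbf M_n$. The data matrix $\mathbf X$ has $N$ independent $\mathcal N(0,\boldsymbol\Sigma)$ rows. We let $D\to\infty$ with $r/D\to\rho$ and $N/D\to\alpha>\rho$. Pretraining returns the projector $\mathbf P=\mathbf U\mathbf U^\top$ onto the top $r$ eigenvectors of $\widehat{\boldsymbol\Sigma}=\mathbf X^\top\mathbf X/N$.

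### Finetuning

The teacher $\mathbf w^*$ is independent of $\mathbf X$ and uniform on the sphere of radius $\sqrt D$ in the signal subspace. A fresh input $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$ has label $y^*=\operatorname{sgn}(\mathbf x^\top\mathbf w^*)$ and features $\mathbf z=\mathbf U^\top\mathbf x$.

The student $\mathbf v\in\mathbb R^r$ starts at an independent uniform unit vector and predicts $y=\operatorname{sgn}(\mathbf v^\top\mathbf z)$. With $\mathbf C=\mathbf U^\top\boldsymbol\Sigma\mathbf U$ and $\mathbf g=\mathbf U^\top\mathbf w^*/\sqrt D$, its error is

$$
e(\mathbf v)=\frac1\pi\arccos\frac{\mathbf v^\top\mathbf g}{\sqrt{\mathbf v^\top\mathbf C\mathbf v}}.
$$

Episode $i$ occurs at time $\xi=i/D$. It draws $T$ inputs and applies

$$
\mathbf v_{i+1}=\mathbf v_i+\frac{\eta_i}{TD}\sum_{t=1}^Tf_t\mathbf z_t .
$$

**SFT:** $f_t=(\tilde y_t-y_t)/2$, where $\tilde y_t$ is $y_t^*$ flipped independently with probability $\epsilon$.

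**RL:** $f_t=y_t$ if all $T$ decisions are correct, and $f_t=0$ otherwise. The variant $\mathrm{RL}_k$ rewards episodes with at most $k$ mistakes.

A *schedule* consists of a learning rate $\eta(\xi)>0$ and a probability $\omega(\xi)$ of using RL rather than SFT. Both are piecewise continuous and bounded on bounded intervals. A *stage* is an interval with $\omega\equiv0$ or $\omega\equiv1$. Steps with zero rate do nothing and can be deleted. Spherical training at rate $\gamma$ produces the same classifiers as unconstrained training at rate $\eta=\gamma|\mathbf v|$, so it is also covered.

## 4 Learning Dynamics of SFT and RL

Write $\ell(\lambda)=(\lambda-\Delta)/(1-\Delta)$ and $\mu(f)=\int f\,d\mu$.

**Lemma 1.** *For every $\alpha>\rho$, the spectral law of $\mathbf C$ converges in probability to a deterministic law $\mu$ on $[\Delta,1]$, and $\mathbf g^\top\mathbf C^j\mathbf g\to\mu(\lambda^j\ell)$ for every integer $j$. The number $\kappa=\mu(\ell/\lambda)^{1/2}$ satisfies $\rho\le\kappa^2\le1-c/\alpha$ for some $c=c(\rho,\Delta)>0$. Define*

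$$
\langle f\rangle=\kappa^{-2}\mu(f\ell/\lambda),\qquad \delta=\lambda/\langle\lambda\rangle-1,\qquad \sigma^2=\langle\delta^2\rangle .
$$

*As $\alpha\to\infty$, both $1-\lambda$ and $\delta$ are $O(1/\alpha)$ on the support of $\mu$, and*

$$
\sigma^2\sim\frac{\rho A}{\alpha^2},\qquad \Pi:=\langle\delta^4\rangle-\sigma^4-\frac{\langle\delta^3\rangle^2}{\sigma^2}\sim\sigma^4, \tag{2}
$$

$$
1-\kappa^2=\frac A\alpha+\frac{\rho(1+\Delta)}{1-\Delta}\frac{A}{\alpha^2}+o(\alpha^{-2}). \tag{3}
$$

By Gaussian conditioning, the Bayes classifier has direction $\mathbf C^{-1}\mathbf g$. Its limiting error therefore satisfies $\cos\pi e_B=\kappa$.

Each rule enters the dynamics through three functions $a,b,d$ of the current error. In the table, $p_k=\Pr\{\mathrm{Bin}(T-1,e)\le k\}$. A mixture uses the $\omega$-weighted average of the first two rows.

| Rule | $\sqrt{2\pi}\,a$ | $\sqrt{2\pi}\,b$ | $d$ |
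|---|---|---|---|
| SFT | $-1$ | $\beta$ | $\epsilon+\beta e$ |
| RL | $(1-e)^{T-1}$ | $(1-e)^{T-1}$ | $(1-e)^T$ |
| $\mathrm{RL}_k$ | $p_k+p_{k-1}$ | $p_k-p_{k-1}$ | $\Pr\{\mathrm{Bin}(T,e)\le k\}$ |

The order parameters are two functions of $\lambda$. The profile $F$ is the mean student relative to the Bayes direction, and $W$ measures its fluctuations. Starting from $F=0$ and $W=\lambda$, they solve

$$
\dot F=\eta\lambda\Big(\frac{aF}{q}+b\kappa\Big),\qquad
\dot W=\frac{2\eta a\lambda W}{q}+\frac{\eta^2\rho d\lambda^2}{T}, \tag{4}
$$

where

$$
m=\langle F\rangle,\qquad q^2=\langle F^2\rangle+\mu(W),\qquad \cos\pi e=\kappa m/q .
$$

**Proposition 1.** *Fix $\alpha>\rho$ and a finite horizon. Let $\eta_i$ and $\omega_i$ be chosen from the past, with $0\le\eta_i\le\bar\eta(1+|\mathbf v_i|)$ for a constant $\bar\eta$. Let $e(\xi)$ be the error given by (4) for the realized step schedule. Then $\sup_\xi|e(\mathbf v_{\lfloor D\xi\rfloor})-e(\xi)|\to0$ in probability. For a fixed unconstrained or spherical schedule, (4) may be driven by that schedule itself.*

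All errors below refer to (4). By Proposition 1, our lower bounds also apply, up to $o(1)$, to adaptive choices of rate and rule.

### 4.1 Separating bias from variance

For $\xi>0$, define the bias $h=F/m-1$, the variance $V=\mu(W)/m^2$ and the precision $I=1/V$. With $\mathcal E=V+\langle h^2\rangle$, we have $q^2/m^2=1+\mathcal E$. Hence

$$
\tan^2\pi e=\tan^2\pi e_B+\mathcal E/\kappa^2 . \tag{5}
$$

Introduce a clock $\theta$, whose derivatives we denote by primes, together with two auxiliary quantities:

$$
\dot\theta=\frac{\eta b\kappa\langle\lambda\rangle}{m},\qquad
u=-\frac{a}{b\kappa\sqrt{1+\mathcal E}},\qquad
\psi=u\,(\delta-\langle\delta h\rangle).
$$

**Lemma 2.** *The clock starts at $-\infty$. With $\bar\psi=\mu(\psi W)/\mu(W)$ and $c_\alpha=\mu(\lambda^2)/(\kappa\langle\lambda\rangle)^2=1+O(1/\alpha)$,*

$$
h'=\delta-h-\psi(1+h),\qquad
\dot I=2(1+\bar\psi)\,\dot\theta I-c_\alpha\frac{\rho d}{Tb^2}(\dot\theta I)^2 . \tag{6}
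$$

*For SFT, RL and their mixtures, uniformly over schedules, times and the support of $\mu$, we have $\psi=O(1/\alpha)$ and*

$$
h=h_1\delta+h_2(\delta^2-\sigma^2)+O(\alpha^{-3}), \tag{7}
$$

*where the scalars $h_1,h_2=O(1)$ are the bounded solutions of*

$$
h_1'=-h_1+1-u,\qquad h_2'=-h_2-uh_1 . \tag{8}
$$

Late in training, $u$ is close to $1/\beta$ for SFT and to $-1$ for RL. Noisy SFT thus drives $h_1$ below zero and underweights high-variance features. RL drives $h_1$ to $2$ and overweights them.

## 5 Results

**One stage attains the Bayes constant, and a second stage cancels its bias.** For each protocol, consider the infimum of the final error over all learning rates and all finite stage durations.

**Theorem 1.** *As $\alpha\to\infty$,*

$$
e_B=\frac{\sqrt A}{\pi}\Big[\alpha^{-1/2}+\Big(\frac{\rho(1+\Delta)}{2(1-\Delta)}+\frac A6\Big)\alpha^{-3/2}\Big]+o(\alpha^{-3/2}).
$$

*The infimum for each protocol equals $e_B$ plus $1+o(1)$ times the following positive quantity.*

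| Protocol | Noise | Excess error |
|---|---|---|
| RL | any | $\dfrac{2\rho\sqrt A}{\pi}\,\alpha^{-3/2}$ |
| SFT | $\epsilon>0$ | $\dfrac{\epsilon^2}{\beta^2}\,\dfrac{2\rho\sqrt A}{\pi}\,\alpha^{-3/2}$ |
| SFT | $\epsilon=0$ | $\dfrac{\rho A^{5/2}}{8\pi}\,\alpha^{-7/2}$ |
| SFT, then RL | $\epsilon>0$ | $\Big(\dfrac{2\epsilon}{\beta}-\log\dfrac{1-\epsilon}{\beta}\Big)^2\,\dfrac{2\rho^2A^{3/2}}{\pi}\,\alpha^{-7/2}$ |
| RL, then SFT | $\epsilon>0$ | $\dfrac{\epsilon^2}{\beta^2}\Big(\dfrac1\beta\log\dfrac{1-\epsilon}{\epsilon}-2\Big)^2\,\dfrac{2\rho^2A^{3/2}}{\pi}\,\alpha^{-7/2}$ |

With unlimited finetuning and large $\alpha$, SFT alone therefore beats RL alone for $\epsilon<1/3$, and loses for $\epsilon>1/3$. The two-stage rate comes from stopping the second stage as $h_1$ passes through zero.

**Converged RL forgets its warm start, while interleaving reaches the Bayes error.** Let $\lambda_+$ be the top of the support of $\mu$, and put

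$$
\Lambda=\inf\Big\{z>\lambda_+:\ \mu\Big(\frac{\lambda\ell}{(z-\lambda)^2}\Big)\le1\Big\}.
$$

**Theorem 2.** *Fix any $\alpha>\rho$.*

*(a) After any finite schedule, run RL either unconstrained at a constant rate, or spherically at a bounded rate with $\int\gamma=\infty$ and $\int\gamma^2<\infty$. Then*

$$
e(\xi)\longrightarrow\frac1\pi\arccos\mu\Big(\frac{\ell}{\Lambda-\lambda}\Big).
$$

*As $\alpha\to\infty$, this limit has the excess error in the first row of Theorem 1.*

*(b) With $\eta=1/(1+\xi)$ and*

$$
\frac{\omega}{1-\omega}=\frac{1-\kappa\beta}{(1+\kappa)(1-e(\xi))^{T-1}},
$$

*the error converges to $e_B$.*

Patel et al. report that asymptotic RL accuracy depends on the warm start under their greedy learning rate. That rate drops to a small floor once accuracy stops improving. Our theorems suggest reading their observation as an early-stopping effect, although we do not analyze the greedy rule itself.

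**Lenient rewards change the exponent.** Under $\mathrm{RL}_k$, the bias grows as the error falls, and the two balance at a new scale.

**Theorem 3.** *For fixed $1\le k\le T-1$, the infimum of the error over all schedules that use only $\mathrm{RL}_k$ is $\Theta(\alpha^{-1/(k+1)})$ as $\alpha\to\infty$.*

### 5.1 Optimal compute budget allocation

**The optimal learning curve is a single integral.** Let $e^*(\alpha,\xi)$ be the infimum of the error over all schedules of SFT and RL, including mixtures, of duration at most $\xi$. Define

$$
\iota_S(e)=\frac{\beta^2}{\epsilon+\beta e},\qquad \iota_R(e)=(1-e)^{T-2},\qquad \iota=\max\{\iota_S,\iota_R\},
$$

$$
\hat e(I)=\frac1\pi\arctan\sqrt{\tan^2\pi e_B+\frac1I},\qquad
\Xi(I)=\frac{2\pi\rho}{T}\int_0^I\frac{dx}{\iota(\hat e(x))}.
$$

**Theorem 4.** *As $\alpha\to\infty$, uniformly in $\xi>0$,*

$$
e^*(\alpha,\xi)=\big(1+O(1/\alpha)\big)\,\hat e\big(\Xi^{-1}(\xi)\big).
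$$

*The stages SFT, RL, SFT, some possibly empty, attain this accuracy. SFT followed by RL suffices if $\epsilon>1/4$. SFT alone suffices if $\epsilon\le1/4$ and $T\ge4$.*

**The preferred rule switches at label noise $1/4$.** We use the normalized budget $5M\alpha+T\xi\le B$ of [1], with a fixed number $M$ of pretraining steps. Let $e^*(B)$ be the infimum of $e^*(\alpha,\xi)$ under this constraint.

**Corollary 1.** *Let $B\to\infty$.*

*(a) If $\epsilon>0$, put $\Gamma=\min\{1,\epsilon/\beta^2\}$. Then*

$$
e^*(B)\sim\frac{\sqrt{5MA}+\sqrt{2\pi\rho\Gamma}}{\pi\sqrt B}.
$$

*Every family of pipelines with error asymptotic to $e^*(B)$ satisfies*

$$
\frac{T\xi}{B}\to\frac{\sqrt{2\pi\rho\Gamma}}{\sqrt{5MA}+\sqrt{2\pi\rho\Gamma}}.
$$

*Its RL share $\xi^{-1}\int_0^\xi\omega$ tends to $0$ if $\epsilon<1/4$, and to $1$ if $\epsilon>1/4$.*

*(b) If $\epsilon=0$, put $c_0=\sqrt{2\rho}\,(5MA)^{-1/4}$. Then*

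$$
e^*(B)=\frac{\sqrt{5MA}}{\pi\sqrt B}\Big(1+(c_0+o(1))B^{-1/4}\Big),
$$

*and this is attained by SFT with $T\xi=c_0B^{3/4}$.*

For the values $M=1000$, $\rho=0.2$ and $\Delta=0.1$ used in [1], finetuning receives a limiting share of about $10.6\%$ at $\epsilon=0.2$, and $13.8\%$ for all $\epsilon\ge1/4$.

## 6 Discussion

In this model SFT and RL differ both in how quickly they remove variance and in the bias they leave behind. Variance governs the compute-optimal regime and produces the threshold $1/4$. Bias governs unlimited finetuning, and produces the threshold $1/3$ and the gain from a second stage.

**Limitations:** The dimension tends to infinity before the duration, $\alpha$ or the budget. Our schedules are computed from the model parameters, including $\epsilon$, and are not subject to the cap $\eta\le1$ used in the experiments of [1]. The estimates are not uniform in $T$, or as $\epsilon$ approaches $0$ or $1/2$. We do not determine the optimal excess error for a fixed number of stages greater than two.

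## References

1. N. Patel, J. H. Lee, B. Confavreux, A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.
2. N. Patel, S. Lee, S. Sarao Mannelli, S. Goldt, A. Saxe. RL perceptron: generalization dynamics of policy learning in high dimensions. *Phys. Rev. X* 15, 2025.
3. C. Schmid, J. M. Murray. Dynamics of supervised and reinforcement learning in the non-linear perceptron. arXiv:2409.03749, 2024.
4. D. Saad, S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.
5. S. Goldt, M. Mézard, F. Krzakala, L. Zdeborová. Modeling the influence of data structure on learning in neural networks: the hidden manifold model. *Phys. Rev. X* 10, 2020.
6. E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.
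7. Y. Xu, M. Sagitova, L. Zdeborová, F. Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858, 2026.
8. O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. *J. Phys. A* 25, 1992.
9. C. W. H. Mace, A. C. C. Coolen. Statistical mechanical analysis of the dynamics of learning in perceptrons. arXiv:cond-mat/9705243, 1997.
10. D. Saad, M. Rattray. Globally optimal parameters for on-line learning in multilayer neural networks. *Phys. Rev. Lett.* 79, 1997.
11. B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
12. A. Buna, F. Liu, P. Rebeschini. Compute-optimal pretrain–fine-tune in ridge gradient descent. arXiv:2609.16262, 2026.
13. Y. Hu, W. Liu, Z. Yu, Z. Cheng, L. Song. GAC: noise-aware adaptive mixing for hybrid SFT-RL post-training. arXiv:2605.26184, 2026.
14. A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676, 2024.
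15. V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.
16. X. Mestre. On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices. *IEEE Trans. Signal Process.* 56, 2008.
17. Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
18. F. Hiai, D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000.
19. J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
20. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.
21. J. J. Moré, D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4, 1983.

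## Appendix A. Spectrum of the projected covariance

We prove Lemma 1 using four known facts. All limits in $D$ hold in probability.

- **(R1)** Let $\mathbf G$ be an $n\times p$ standard Gaussian matrix with $p/n\to y$. The spectral law of $\mathbf G^\top\mathbf G/n$ tends to the Marchenko–Pastur law, which has mean $1$ and central moments $y$, $y^2$, $2y^2+y^3$ of orders $2,3,4$. The largest eigenvalue tends to $(1+\sqrt y)^2$. If $y<1$, the smallest tends to $(1-\sqrt y)^2$ [17].
- **(R2)** Normalized traces of words in such a Wishart matrix and a deterministic projector of proportional rank have deterministic limits [18].
- **(R3)** The limiting spectral law of $\widehat{\boldsymbol\Sigma}$ has mass $(1-\alpha)_+$ at zero and no other atom [19].
- **(R4)** For nonreal $z$, $r^{-1}\operatorname{Tr}\mathbf M_s(\widehat{\boldsymbol\Sigma}-z)^{-1}\to\zeta/(z(1-\zeta))$. Here $-1/\zeta$ is the limiting Stieltjes transform of $\mathbf X\mathbf X^\top/N$, and it satisfies [20]
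$$
z=\zeta\Big(1+\frac{\rho/\alpha}{\zeta-1}+\frac{(1-\rho)\Delta/\alpha}{\zeta-\Delta}\Big).
$$

### A.1 Existence and nondegeneracy

Since $\alpha>\rho$, (R3) provides a positive threshold with limiting spectral mass $\rho$ above it. Thus $\mathbf P$ can be approximated arbitrarily well, in normalized Frobenius norm, by polynomials in $\widehat{\boldsymbol\Sigma}$ with values in $[0,1]$ on its spectrum. By (R2), every normalized trace of a power of $\mathbf P\mathbf M_s$ converges. As $\ell(\mathbf C)=\mathbf U^\top\mathbf M_s\mathbf U$, this gives $\mu$.

Given $\mathbf X$, the quadratic form $\mathbf g^\top\mathbf C^j\mathbf g$ in the uniform teacher has mean $r^{-1}\operatorname{Tr}\mathbf C^j\ell(\mathbf C)$ and variance $O(1/D)$. This gives its limit.

Put $s=1-\ell$, so that

$$
1-\kappa^2=\mu\Big(\frac{\Delta s}{1-(1-\Delta)s}\Big). \tag{9}
$$

Because $\mathbf P$ commutes with $\widehat{\boldsymbol\Sigma}$,

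$$
\|\mathbf M_n\widehat{\boldsymbol\Sigma}\mathbf M_s\|_F\le2\|\widehat{\boldsymbol\Sigma}\|\,\|\mathbf P-\mathbf M_s\|_F .
$$

After squaring and dividing by $D$, the two Frobenius norms tend to $\rho(1-\rho)\Delta/\alpha$ and $2\rho\mu(s)$. Also $\|\widehat{\boldsymbol\Sigma}\|\le(1+\rho^{-1/2})^2+o(1)$. With (9), this gives $1-\kappa^2\ge c/\alpha$.

Given the eigenvalues $l_1\ge\dots\ge l_D$ of $\widehat{\boldsymbol\Sigma}$, its eigenvectors have density proportional to $\exp(c'\sum_il_i\mathbf u_i^\top\mathbf M_s\mathbf u_i)$ with respect to Haar measure, where $c'=N(1/\Delta-1)/2>0$. Exchanging two eigenvectors shows that $\mathbb E\,\mathbf u_i^\top\mathbf M_s\mathbf u_i$ is nonincreasing in $i$. These numbers sum to $r$, so $\mathbb E\operatorname{Tr}\mathbf P\mathbf M_s\ge r^2/D$. Hence $\kappa^2\ge\mu(\ell)\ge\rho$.

### A.2 Large-alpha moments

We begin with the perturbation argument of [1]. By (R1), $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|=O(\alpha^{-1/2})$ with probability tending to one. Expanding the resolvent on the circle $|z-1|=(1-\Delta)/2$ gives, in operator norm,

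$$
\mathbf P=\mathbf M_s+O(\alpha^{-1/2}),\qquad
\mathbf M_n\mathbf P\mathbf M_s=\frac{\mathbf M_n\widehat{\boldsymbol\Sigma}\mathbf M_s}{1-\Delta}+O(\alpha^{-1}).
$$

The first relation gives $s=O(1/\alpha)$ on the spectrum. The squared singular values of $\mathbf M_n\mathbf P\mathbf M_s$ on the signal space are the values of $s(1-s)$.

Condition on the signal coordinates of the data. The block $\mathbf M_n\widehat{\boldsymbol\Sigma}\mathbf M_s$ then has the law of $\sqrt{\Delta/N}\,\mathbf G(\mathbf I+O(\alpha^{-1/2}))$, with $\mathbf G$ standard Gaussian of size $(D-r)\times r$. By Weyl's inequality and (R1), $\alpha s$ converges in law under $\mu$ to $\Delta(1-\rho)/(1-\Delta)^2$ times a Marchenko–Pastur variable of ratio $y=\rho/(1-\rho)$.

The density of $\langle\cdot\rangle$ with respect to $\mu$ tends uniformly to one, and $1-\lambda=(1-\Delta)s$. The moments in (R1) now give (2), since $(2y^2+y^3)-y^2-y^3=y^2$. They also give

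$$
\mu(s^2)\sim\frac{(1-\rho)\Delta^2}{(1-\Delta)^4\alpha^2}.
$$

For the mean of $s$, integrate (R4) over the same circle:

$$
\mu(\ell)=\frac1{2\pi i}\oint\frac{\zeta}{\zeta-1}\frac{dz}{z},\qquad
z=\zeta\,\frac{(\zeta-\zeta_1)(\zeta-\zeta_2)}{(\zeta-1)(\zeta-\Delta)} .
$$

Here $\zeta_1\to1$ and $\zeta_2\to\Delta$ are the roots of the bracket in (R4). On the circle $\zeta=z+O(1/\alpha)$, so the image contour winds once around $1$ and $\zeta_1$, and not around $0$, $\Delta$ or $\zeta_2$.

Expand $dz/z$ in partial fractions. The terms with poles at $\zeta_1$ and $1$ together give an integrand of order $\zeta^{-2}$ at infinity, and so contribute zero. The other three give

$$
\mu(s)=\frac1{1-\Delta}-\frac1{1-\zeta_2},\qquad
\Delta-\zeta_2=\frac{(1-\rho)\Delta}{\alpha}\Big(1+\frac{\rho}{(1-\Delta)\alpha}\Big)+O(\alpha^{-3}).
$$

Therefore

$$
\mu(s)=\frac{(1-\rho)\Delta}{(1-\Delta)^2\alpha}\Big(1+\frac{\rho-(1-\rho)\Delta}{(1-\Delta)\alpha}\Big)+O(\alpha^{-3}).
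$$

By (9), $1-\kappa^2=\Delta\mu(s)+\Delta(1-\Delta)\mu(s^2)+O(\alpha^{-3})$, which is (3). ∎

## Appendix B. Derivation of the ODEs

We prove Proposition 1. Constants here may depend on $\alpha$ and the horizon.

**The limiting system.** System (4) is locally Lipschitz on pairs of continuous functions wherever $q>0$ and $\kappa|m|<q$. It preserves $F,W\ge0$. Hence $0\le m\le q$ and $e\in[e_B,1/2]$, where $b$ and $d$ are bounded below by positive constants. Put

$$
J_j=\kappa\langle\lambda^jF\rangle,\qquad Q_j=\langle\lambda^{j-1}F^2\rangle+\mu(\lambda^{j-1}W),\qquad S_j=\mu(\lambda^j\ell).
$$

Then $q^2=Q_1$, $\cos\pi e=J_0/q$, and

$$
\dot J_j=\eta\Big(\frac{aJ_{j+1}}q+bS_j\Big),\qquad
\dot Q_j=2\eta\Big(\frac{aQ_{j+1}}q+bJ_j\Big)+\frac{\eta^2\rho d}{T}\mu(\lambda^{j+1}). \tag{10}
$$

In particular $\dot q\ge-K\eta+\eta^2/(Kq)\ge-K^3q/4$ for a constant $K$. So $q$ is bounded below on bounded intervals, uniformly over schedules. For bounded $\eta$, (4) then has bounded coefficients, and its solution is global.

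**The stochastic system.** Conditioning on one input, as in [1], gives

$$
\mathbb E[f_t\mid\mathbf x_t]=\sqrt{\pi/2}\,(ay_t+by_t^*),\qquad \mathbb Ef_t^2=d .
$$

For $\mathrm{RL}_k$, this holds because the episode is rewarded with probability $p_k$ if decision $t$ is correct, and $p_{k-1}$ otherwise. RL is the case $k=0$.

Let $\mathbf f=T^{-1}\sum_tf_t\mathbf z_t$. The Gaussian identity $\mathbb E[X\operatorname{sgn}Y]=\sqrt{2/\pi}\operatorname{Cov}(X,Y)/\sqrt{\operatorname{Var}Y}$ gives

$$
\mathbb E\mathbf f=a\,\frac{\mathbf C\mathbf v}{\sqrt{\mathbf v^\top\mathbf C\mathbf v}}+b\,\mathbf g .
$$

Each $\mathbf z_t^\top\mathbf C^j\mathbf z_{t'}$ has variance at most $2D$, and $|f_t|\le1$. So $\mathbb E\,\mathbf f^\top\mathbf C^j\mathbf f=(d/T)\operatorname{Tr}\mathbf C^{j+1}+O(\sqrt D)$, uniformly in $j\ge0$.

It follows that $(1+K/D)^{-i}(1+|\mathbf v_i|^2)$ is a supermartingale for some $K$. Thus $\sup_i|\mathbf v_i|$ is tight, and we may stop when it exceeds a large constant.

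Before that time, consider the moments $\mathbf v^\top\mathbf C^j\mathbf g$ and $\mathbf v^\top\mathbf C^j\mathbf v$. Their increments have conditional variance $O(D^{-2})$, uniformly in $j$. By Doob's inequality, their martingale parts are uniformly $o(1)$ in probability in the norm $\sum_{j\ge0}2^{-j}(|J_j|+|Q_j|)$. By Lemma 1, their initial values and drifts agree with those of (10) up to $o(1)$ in this norm.

The shift $j\mapsto j+1$ is bounded in this norm. Along the limiting solution, $q$ is bounded below and $0\le J_0/q\le\kappa<1$. Hence (10) is Lipschitz in a tube of fixed radius around that solution, uniformly over the realized schedules. Gronwall's inequality, applied pathwise until exit from the tube, proves the claim. The same comparison applies to a fixed schedule, with $\eta=\gamma\sqrt{Q_0}$ in the spherical case, because its step approximations converge in $L^1$. ∎

## Appendix C. Bias and variance dynamics

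### C.1 Proof of Lemma 2

Dividing (4) by $\dot\theta$ gives

$$
F'=(1+\delta)(m-uF),\qquad m'/m=1-u-u\langle\delta h\rangle .
$$

The linear part of $W'$ is $-2u(1+\delta)W$. The quotient rule now yields (6).

As $\xi\downarrow0$, we have $m\to0$, $I\to0$ and $h\to\delta$. Since $m'/m$ is bounded, $\theta\to-\infty$.

The function $1+h$ is nonnegative with mean one, and $\langle\delta\rangle=0$. Therefore $|\langle\delta h\rangle|\le\|\delta\|_\infty$, and

$$
\|\psi\|_\infty\le2|u|\,\|\delta\|_\infty . \tag{11}
$$

As long as $\|\psi\|_\infty\le1/4$, the equations (6) give

$$
\|h\|_\infty\le2\big(\|\delta\|_\infty+\sup\|\psi\|_\infty\big),\qquad V'\ge-3V, \tag{12}
$$

where the supremum is over earlier times.

For SFT, RL and mixtures, $|a/b|\le1/\beta$. Thus $u=O(1)$, and both $\psi$ and $h$ are $O(1/\alpha)$. Rewrite the bias equation as

$$
h'=-h+(1-u)\delta-u\big(\delta h-\langle\delta h\rangle\big)+u\langle\delta h\rangle h . \tag{13}
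$$

A bounded solution of $\phi'=-\phi+f$ on $(-\infty,\theta]$ satisfies $|\phi|\le\sup|f|$. Applied to $h-h_1\delta$, this gives $h=h_1\delta+O(\alpha^{-2})$. The last two terms of (13) then equal $-uh_1(\delta^2-\sigma^2)+O(\alpha^{-3})$. A second application gives (7). ∎

### C.2 The matched rate

After an arbitrarily short initial interval with $\eta=1$, choose $\eta$ so that $\dot\theta=Tb^2V/(\rho d)$. We call this the *matched rate*. By (6),

$$
\dot I=(2+2\bar\psi-c_\alpha)\frac{Tb^2}{\rho d}. \tag{14}
$$

For large $\alpha$, the right side is bounded below by a positive number as long as $\|\psi\|_\infty\le1/4$. Then $V$ decreases, so $\dot\theta$ is bounded. Since $m'/m$ is bounded, $m$ and $\eta$ stay positive and bounded on bounded intervals, and the matched rate is a valid schedule. If it is continued indefinitely, $V\to0$, and (12) forces $\theta\to\infty$.

## Appendix D. Large-alpha scaling of the finetuning error

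We prove Theorem 1. The expansion of $e_B=\pi^{-1}\arcsin\sqrt{1-\kappa^2}$ follows from (3). By (5), minimizing $e$ is the same as minimizing $\mathcal E$, and

$$
e-e_B\sim\frac{\mathcal E}{2\pi}\sqrt{\frac\alpha A}\qquad\text{when }\mathcal E=o(1/\alpha). \tag{15}
$$

Shift the clock so that training ends at $\theta=0$. Let $u_0(\theta)$ equal $1/\beta$ during SFT and $-1$ during RL. By (12), $\mathcal E(\theta)\le V(0)\exp(-3\theta)+O(\alpha^{-2})$ for $\theta\le0$. Hence

$$
|u-u_0/\kappa|\le K\min\{1,V(0)\exp(-3\theta)\}+O(\alpha^{-2}). \tag{16}
$$

This bound holds for every learning-rate schedule. It shows that a small final variance determines $u$ over the recent past.

### D.1 One stage

Integrating (8) and using (16),

$$
h_1(0)=\int_{-\infty}^0\exp(\theta)(1-u)\,d\theta=1-u_0/\kappa+O\big(V(0)^{1/3}+\alpha^{-2}\big). \tag{17}
$$

Suppose $u_0\ne1$. By (7), every schedule with $V(0)=O(\alpha^{-2})$ has

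$$
\mathcal E=V(0)+\big((1-u_0)^2+o(1)\big)\sigma^2 .
$$

The matched rate makes $V(0)$ arbitrarily small. Schedules with larger variance are worse, because $\mathcal E\ge V(0)$. So $\inf\mathcal E\sim(1-u_0)^2\sigma^2$. The factor $1-u_0$ is $2$ for RL and $-2\epsilon/\beta$ for SFT. With (2) and (15), this gives the first two rows.

For clean SFT, $u_0=1$. If $V(0)=O(\alpha^{-4})$, then (17) and (3) give $h_1(0)\sim-A/(2\alpha)$. By (16) and dominated convergence in (8), $h_2(0)\to0$. Thus $\langle h^2\rangle\sim A^2\sigma^2/(4\alpha^2)$. The same comparison of schedules gives the third row.

### D.2 Two stages

Let $\epsilon>0$. Let $u_1,u_2$ be the values of $u_0$ in the first and second stages, and let $\tau$ be the clock length of the second. Suppose $V(0)\to0$. By (16) and dominated convergence, replacing $u$ by $u_0$ changes $h_1(0)$ and $h_2(0)$ by $o(1)$, uniformly in $\tau$. Solving (8), with $p=\exp(-\tau)$, gives

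$$
\begin{aligned}
h_1(0)&=1-u_2+(u_2-u_1)p+o(1),\\
h_2(0)&=-u_1(1-u_1)p-u_2(1-u_2)(1-p)-u_2(u_2-u_1)\tau p+o(1).
\end{aligned}
$$

The numbers $1-u_1$ and $1-u_2$ have opposite signs. The main term of $h_1(0)$ is therefore monotone in $\tau$, with a single zero at

$$
\tau_*=\log\frac{u_1-u_2}{1-u_2}.
$$

At this point, the main term of $h_2(0)$ equals

$$
H=(1-u_2)(u_1-1+u_2\tau_*).
$$

Orthogonalizing the two terms of (7) gives

$$
\langle h^2\rangle^{1/2}=\Big[\sigma^2\Big(h_1+h_2\frac{\langle\delta^3\rangle}{\sigma^2}\Big)^2+h_2^2\,\Pi\Big]^{1/2}+O(\alpha^{-3}). \tag{18}
$$

*Lower bound.* If $\mathcal E=O(\alpha^{-4})$, then $V(0)\to0$, and (18) gives $h_1(0)\to0$. Hence $\tau\to\tau_*$ and $h_2(0)\to H$. By (18) and (2), $\mathcal E\ge(H^2+o(1))\sigma^4$.

*Upper bound.* Use the matched rate throughout, and switch rules once $V\le\alpha^{-5}$. The variance stays below this level afterwards. Since $\langle\delta^3\rangle/\sigma^2=O(1/\alpha)$, the continuous quantity $h_1+h_2\langle\delta^3\rangle/\sigma^2$ has opposite signs at $\tau_*/2$ and $2\tau_*$ for large $\alpha$. Stop at one of its zeros between them. There $h_1\to0$, so $\tau\to\tau_*$, and (18) gives $\mathcal E=(H^2+o(1))\sigma^4$.

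For SFT followed by RL, and for the reverse order, respectively,

$$
H=2\Big(\frac{2\epsilon}\beta-\log\frac{1-\epsilon}{\beta}\Big),\qquad
H=-\frac{2\epsilon}{\beta}\Big(\frac1\beta\log\frac{1-\epsilon}{\epsilon}-2\Big).
$$

The first is nonzero because $\log\frac{1-\epsilon}\beta=\log(1+\epsilon/\beta)\le\epsilon/\beta$. The second is nonzero because $\log\frac{1-\epsilon}\epsilon=2\operatorname{artanh}\beta>2\beta$. Equations (2) and (15) give the last two rows. ∎

## Appendix E. Long-time limits at fixed alpha

We prove Theorem 2. Both parts use the fact that a nonnegative, integrable, Lipschitz function on $[0,\infty)$ tends to zero.

### E.1 Reinforcement learning

For RL, $a=b$, and $b$ is bounded above and below by positive constants. Put

$$
R=\sqrt{Q_0},\qquad \gamma=\eta/R,\qquad L=(q+J_0)/R,\qquad z=qL/R .
$$

We have $\sqrt\Delta\le q/R\le1$ and $\sqrt\Delta\le L\le2$. By (10), $\dot R$ equals $\eta bL$ plus a nonnegative term of order $\eta^2/R$. For constant $\eta$, this gives $R\asymp1+\xi$. So in both cases $\gamma$ is bounded, $\int\gamma=\infty$ and $\int\gamma^2<\infty$.

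Equations (10) also give $\dot L=\gamma b\Psi+O(\gamma^2)$, where

$$
\begin{aligned}
\Psi&=\frac{Q_2}{q^2}+\frac{2J_1}q+S_0-L^2\\
&=\Big\langle\frac1\lambda\Big((z-\lambda)\frac Fq-\kappa\lambda\Big)^2\Big\rangle+\mu\Big(\frac{(z-\lambda)^2W}{\lambda q^2}\Big)\ge0 .
\end{aligned}
$$

Since $L$ is bounded, $\int\gamma\Psi<\infty$. The ratios $J_j/R$ and $Q_j/R^2$ are bounded and have derivatives $O(\gamma)$, so $\dot\Psi=O(\gamma)$. Using $\int\gamma$ as the time variable, we conclude that $\Psi\to0$.

Take any sequence of times tending to infinity. Along a subsequence, $z\to z_0$ and $(z-\lambda)F/q\to\kappa\lambda$ almost everywhere for $\langle\cdot\rangle$. The support of this measure also has top $\lambda_+$, since $\ell>0$ above $\Delta$ and $\kappa>0$. As $F\ge0$, it follows that $z_0\ge\lambda_+$ and $F/q\to\kappa\lambda/(z_0-\lambda)$ almost everywhere. Fatou's lemma and $\langle F^2\rangle\le q^2$ give

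$$
\mu\Big(\frac{\lambda\ell}{(z_0-\lambda)^2}\Big)\le1 . \tag{19}
$$

There are two cases, as for the secular equation of a trust-region problem [21].

- If $z_0=\lambda_+$, then (19) gives $\Lambda=\lambda_+=z_0$.
- If $z_0>\lambda_+$, then $\Psi\to0$ implies that $F/q$ converges in $L^2$ and that $\mu(W)/q^2\to0$. So (19) is an equality, and again $z_0=\Lambda$.

The functions $F/q$ are bounded in $L^2$, so their means converge. Thus $\cos\pi e=\kappa\langle F/q\rangle\to\mu(\ell/(\Lambda-\lambda))$, whichever sequence was chosen.

As $\alpha\to\infty$, Lemma 1 gives $\Lambda\to2$, so the second case applies. The limiting variance is zero, and $1+h$ is proportional to $\lambda/(\Lambda-\lambda)$. Hence $h=2\delta+o(1/\alpha)$ and $\mathcal E\sim4\sigma^2$. With (15), this proves (a).

### E.2 Interleaving

The stated $\omega$ makes $a=-\kappa b$. We use the linear observable $Y=\langle F/\lambda\rangle$, which [1] introduced for stationary SFT. By (4) and (10),

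$$
\dot Y=\eta b\kappa\Big(1-\frac mq\Big)\ge0,\qquad \dot Q_0=-2\eta b\kappa(q-m)+O(\eta^2).
$$

Since $\int\eta^2<\infty$, $Q_0$ is bounded. The inequalities $\Delta Y\le q\le\sqrt{Q_0}$ show that $Y$ is bounded, and that $q\ge\Delta Y(1)>0$ for $\xi\ge1$. Therefore $\int\eta(1-m/q)<\infty$, and $m/q$ has derivative $O(\eta)$. As $\int\eta=\infty$, we get $m/q\to1$, which means $e\to e_B$. ∎

## Appendix F. RL with forgiven mistakes

We prove Theorem 3. Put $e_0=\alpha^{-1/(k+1)}$. On $0<e\le1/2$,

$$
a\asymp1,\qquad \sqrt{2\pi}\,b=\binom{T-1}{k}e^k(1-e)^{T-1-k}.
$$

So $u<0$ and $|u|\asymp e^{-k}(1+\mathcal E)^{-1/2}$.

Fix $c>0$. Until the error first reaches $ce_0$, we have $|u|\,\|\delta\|_\infty=O_c(e_0)$. Then (11) gives $\psi=O_c(e_0)$, and (12) applies for large $\alpha$. Using (13) as in Appendix C, we obtain

$$
h=O_c(e_0),\qquad h=h_1\delta+O_c(e_0^2). \tag{20}
$$

*Upper bound.* Take $c=1$ and use the matched rate. If the error reaches $e_0$, stop. Otherwise $V\to0$, so (20) gives $\limsup\mathcal E=O(e_0^2)$. Since $e_B=O(e_0)$, (5) gives $\limsup e=O(e_0)$.

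*Lower bound.* Suppose that, for arbitrarily large $\alpha$, some schedule first reaches error $ce_0$ at $\theta=0$. Below, $K$ denotes constants independent of $c$. By (5), $e_B\le ce_0$ and $\sqrt{\mathcal E(0)}\le Kce_0$.

Because $u<0$, we have $h_1\ge0$ and $h_1'\ge-h_1$. Together with (12), this gives $h_1(\theta)\le Kh_1(0)$ and $V(\theta)\le KV(0)$ on $[-1,0]$. By (20) and (5), $e(\theta)\le Kce_0$ on this interval for large $\alpha$.

Hence $|u|\ge(ce_0)^{-k}/K$ on $[-1,0]$, and (8) gives $h_1(0)\ge(ce_0)^{-k}/K$. Since $\sigma\asymp e_0^{k+1}$,

$$
Kce_0\ge\sqrt{\mathcal E(0)}\ge\frac{c^{-k}e_0}{K}-O_c(e_0^2).
$$

This is impossible for small enough $c$ and large $\alpha$. ∎

## Appendix G. Optimal compute allocation

### G.1 Proof of Theorem 4

By (7), $\langle h^2\rangle=O(\alpha^{-2})$, whereas $\tan^2\pi e_B\asymp1/\alpha$. Thus (5) and the concavity of $\arctan$ give, for every schedule,

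$$
e=(1+O(1/\alpha))\,\hat e(I). \tag{21}
$$

The ratio $2\pi b^2/d$ equals $\iota_S$ for SFT and $\iota_R$ for RL, and $b^2/d$ is convex in $(b,d)$. Maximizing (6) over $\dot\theta I$ therefore gives

$$
\dot I\le(1+O(1/\alpha))\frac{T}{2\pi\rho}\big[(1-\omega)\iota_S(e)+\omega\iota_R(e)\big]. \tag{22}
$$

Both $\log\iota_S$ and $\log\iota_R$ are Lipschitz in $\log e$ on $(0,1/2]$. By (21), we may replace $e$ by $\hat e(I)$ in (22). Since $I(0)=0$, every schedule satisfies

$$
\Xi(I(\xi))\le(1+O(1/\alpha))\,\xi .
$$

Now use the matched rate, with whichever rule has the larger of $\iota_S(\hat e(I))$ and $\iota_R(\hat e(I))$. By (14), the derivative of $\Xi(I(\xi))$ is $1+O(1/\alpha)$ after the arbitrarily short initial interval. So the bound is attained.

To convert these estimates into errors, we check that $\Xi(I)\le KI\,\Xi'(I)$ with $K$ independent of $\alpha$. For $\epsilon>0$, this holds because $\iota\asymp1$. For $\epsilon=0$, we have $1/\iota(\hat e)=\hat e$, and $\sqrt I\,\hat e(I)$ is increasing, so $K=2$ works. Thus $\log\Xi^{-1}$ is uniformly Lipschitz in $\log\xi$. Also $\log\hat e$ is $\frac12$-Lipschitz in $\log I$. With (21), this proves the formula.

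Finally, the ratio

$$
\iota_R/\iota_S=(1-e)^{T-2}(\epsilon+\beta e)/\beta^2
$$

is log-concave in $e$, so it exceeds one on an interval. As $\hat e(I)$ decreases along our schedule, the stages occur in the order SFT, RL, SFT. If $\epsilon>1/4$, the ratio at $e=0$ is $\epsilon/\beta^2>1$, so the last stage is absent. The ratio increases with $\epsilon$, so for $\epsilon\le1/4$ and $T\ge4$ it is at most $(1-e)^2(1+2e)\le1$. ∎

### G.2 Proof of Corollary 1

An error tending to zero requires $\alpha\to\infty$ by Lemma 1, and then $\xi\to\infty$ by Theorem 4. Write $t=T\xi$.

*(a)* As $\alpha,I\to\infty$, we have $\iota(\hat e(I))\to1/\Gamma$, so $\Xi(I)\sim2\pi\rho\Gamma I/T$. Theorem 4 gives

$$
\pi^2e^*(\alpha,\xi)^2\sim\frac A\alpha+\frac{2\pi\rho\Gamma}{t}.
$$

After division of $\alpha$ and $t$ by $B$, the right side has a unique minimizer under the budget constraint. This gives the stated error and the limiting finetuning share.

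Both terms are of order $1/B$ at the minimizer. By (21) and (22), an asymptotically optimal family must therefore have $I\sim t/(2\pi\rho\Gamma)$. Let $\bar\omega$ be its RL share. Since $\iota_S$ and $\iota_R$ are nonincreasing, (22) gives

$$
I\le(1+o(1))\frac{t}{2\pi\rho}\Big[(1-\bar\omega)\frac{\beta^2}{\epsilon}+\bar\omega\Big].
$$

So $\bar\omega\to0$ if $\beta^2>\epsilon$, and $\bar\omega\to1$ if $\beta^2<\epsilon$. The threshold follows from $\beta^2-\epsilon=(1-4\epsilon)(1-\epsilon)$.

*(b)* For $I=\Xi^{-1}(\xi)$ we have $t=2\pi\rho\int_0^I\hat e$. The bounds $e_B\le\hat e(x)\le e_B+x^{-1/2}/\pi$ give

$$
2\pi\rho\,e_BI\le t\le2\pi\rho\,e_BI+4\rho\sqrt I . \tag{23}
$$

Take $t=c_0B^{3/4}$ and $5M\alpha=B-t$. Then (23) gives $I/\alpha\to\infty$ and $t\sim2\pi\rho e_BI$. By Theorem 4 and (3),

$$
\pi^2e^*(\alpha,\xi)^2=\frac{5MA}{B}\Big(1+(2c_0+o(1))B^{-1/4}\Big).
$$

Here $\iota=\iota_S$, so the schedule is pure SFT.

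Any allocation at least as good must have $5M\alpha\sim B$, because $e\ge e_B$. For such an allocation, the left inequality in (23) and the bound $A/\alpha\ge(5MA/B)(1+t/B)$ give

$$
\pi^2e^*(\alpha,\xi)^2\ge(1-O(1/B))\,\frac{5MA}{B}\Big[1+\frac tB+(c_0^2+o(1))\frac{\sqrt B}{t}\Big].
$$

By the arithmetic–geometric mean inequality, the last two terms in the bracket sum to at least $(2c_0+o(1))B^{-1/4}$. Taking square roots completes the proof. ∎
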